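# A short proof of the training theorem for alternating projection neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An alternating projection neural network (APNN) can be trained without norms or division by a rule of Oh, Marks and Sarr. Their theorem states that the nonzero eigenvalues of the trained interconnect matrix are close to one. We prove it by observing that each training step adds a positive semidefinite term to the inverse of the error matrix. Summing these terms gives a stronger bound, which is quadratic in the original small parameter and loses no factor for the size of the library. Its rate is best possible. Brief derivations of the network's convergence and noise properties are also included.

*Keywords.* Associative memories; projection matrices; Gram–Schmidt training; recursive least squares.

## 1. Introduction

The *alternating projection neural network* stores a library of vectors in the matrix that projects onto their span [1, 2]. Gram–Schmidt training builds this matrix exactly, but divides by a squared error norm that may be very small. Oh, Marks and Sarr [1] replaced the division with a fixed schedule of geometrically growing gains. The one result that they state as a theorem, Theorem C.1, says that the resulting matrix is nearly a projection. We take this as their main theorem.

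The only earlier proof known to us is the one in [1]. Six lemmas bound the norm of the trained matrix and its error on the library. A singular value decomposition then bounds $\lambda-\lambda^2$ for each eigenvalue $\lambda$, which places $\lambda$ near either zero or one. The first alternative is dismissed by an equality of ranks, although rank alone does not exclude a small positive eigenvalue.

In this paper, we replace that chain with one telescoping sum. It gives a matrix inequality which, evaluated at an eigenvector, yields both sides of the theorem at once. Small eigenvalues need no separate treatment. The whole proof is Appendix A.1.

The identity that we sum is the Sherman–Morrison formula [3]. Following a rank-one recursion through its inverse is standard in recursive least squares; see [4, Section 2.2] for an account in the setting of one-pass learning. Related rules that converge to projections include the novelty filter of Kohonen and Oja [5] and the unlearning algorithm of Plakhov and Semenov [6]. The scalar recurrence $y\mapsto\beta y(1-y)$ is taken from [1] and is rederived below. Our contribution is to recognize the rule of [1] as a weighted least squares recursion whose weights are at least its gains.

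## 2. Preliminaries

### 2.1. Notation

Let $F=[f_1|\cdots|f_N]$ be a nonzero real library matrix with $\|f_n\|\le B$ for all $n$. Its columns may be linearly dependent. Denote their span by $V$, the orthogonal projection onto $V$ by $T$, and the smallest nonzero eigenvalue of $F^{\mathrm T}F$ by $\lambda_F$. Since $FF^{\mathrm T}$ has range $V$ and the same nonzero eigenvalues,

$$v^{\mathrm T}FF^{\mathrm T}v\ge\lambda_F\|v\|^2\qquad(v\in V). \tag{1}$$

Vector norms are Euclidean and matrix norms are spectral. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.

### 2.2. The training rule

Fix $\beta\in(1,4]$ and an integer $J\ge1$, and define the gains $c_i=\beta^i/B^2$.

**Algorithm**

1. Set $W=0$.
2. For each $n=1,\dots,N$ in turn, perform the following update for $i=0,\dots,J-1$:
$$\epsilon=f_n-Wf_n,\qquad W\leftarrow W+c_i\,\epsilon\epsilon^{\mathrm T}.$$
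3. Output the symmetric matrix $T_w=W$.

This is the rule of [1], indexed as in its Appendix C, where $J$ is called $I$. The total gain applied to each library vector is

$$\kappa=\sum_{i=0}^{J-1}c_i\ \ge\ \frac{\beta^{J-1}}{B^2}\ \ge\ \frac{\beta^J}{4B^2}. \tag{2}$$

## 3. APNN properties

### 3.1. Training

As in [1], put

$$\xi=\frac{B}{\beta^{J/2}}\sqrt{\frac{N}{\lambda_F}}.$$

**Theorem 1.** *Every nonzero eigenvalue $\lambda$ of $T_w$ satisfies*

$$0\le1-\lambda\le\frac1{1+\kappa\lambda_F}\le\frac{\xi}{\sqrt N}. \tag{3}$$

*In particular, if $\xi\le1/4$, then*

$$0\le1-\lambda\le\frac{1-\sqrt{1-4\xi}}2. \tag{4}$$

Inequality (4) is Theorem C.1 of [1], over the whole range in which its right side is real. That side is asymptotic to $\xi$ for small $\xi$. By (2), our bound $1/(1+\kappa\lambda_F)$ is at most $\beta\xi^2/N$.

The other training guarantees of [1] follow from the same argument.

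**Corollary 1.** *We have $0\preceq T_w\preceq T$, $\operatorname{rank}T_w=\operatorname{rank}F$, and*

$$\|T_w-T_w^2\|\le\|T-T_w\|\le\frac1{1+\kappa\lambda_F}.$$

*If $f=Fa$, then $\|f-T_wf\|\le B\beta^{-J/2}\|a\|$.*

The last estimate has $\|a\|$ where [1] has the larger quantity $\sum|a_n|$. Appendix A contains both proofs. It also shows that, for every $\beta$ and $J$, the bound $1/(1+\kappa\lambda_F)$ is attained within a factor $\beta$.

### 3.2. Convergence and relaxation

The remaining appendices of [1] concern recall with the exact matrix $T$. For completeness, this subsection and Section 4 recover their conclusions by standard methods. Theorem 1 does not depend on them.

Let $f\in V$. Clamp the first $P$ neurons to $f^P$, the first $P$ entries of $f$. The other $Q$ neurons are to recover the remaining entries $f^Q$. With $[T_3\ T_4]$ denoting the last $Q$ rows of $T$, their state obeys

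$$s(M+1)=T_3f^P+T_4s(M). \tag{5}$$

From here on, in statements about recall, the first $P$ rows of $F$ are assumed to have full column rank. Write $\rho=\|T_4\|$.

**Proposition 1.**

(a) *We have $\rho<1$ and $\|s(M)-f^Q\|\le\rho^M\|s(0)-f^Q\|$. Clamping more neurons cannot increase $\rho$, and enlarging the library cannot decrease it.*

(b) *Let $f$ have entries $\pm1$. Then $\operatorname{sign}s(M-1)=f^Q$ if $\|s(M)-s(M-1)\|<1-\rho$. The same holds if $s(0)=T_3f^P$ and $\rho^M\sqrt Q<1$.*

(c) *Let $r=T_3f^P+T_4s-s$. Replace (5) by $s\leftarrow s+\theta r$, with $\theta$ chosen to minimize the next value of $\|r\|$. Then $s\to f^Q$, and each step multiplies $\|r\|$ by at most*

$$\frac{\lambda_{\max}-\lambda_{\min}}{2-\lambda_{\max}-\lambda_{\min}}<1,$$

*where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $T_4$.*

The proof is in Appendix B.1.

## 4. Noise characteristics

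Starting from a deterministic state, perturb (5) to

$$s(M+1)=(T_3+N_3)(f^P+n_i)+(T_4+N_4)s(M)+n_f.$$

The four noise sources are mutually independent. Each has independent zero mean entries, with variances $\sigma_3^2,\sigma_4^2,\sigma_i^2,\sigma_f^2$ according to its subscript. The matrices $N_3,N_4$ are drawn afresh at each step. The vectors $n_i,n_f$ are either drawn afresh (white) or drawn once (static). Define

$$H=(I-T_4^2)^{-1},\qquad D=\sigma_i^2(T_4-T_4^2)+\sigma_f^2I,$$

and let $G=HD$ in the white case and $G=(I-T_4)^{-2}D$ in the static case.

**Proposition 2.** *If $\rho^2+Q\sigma_4^2<1$, then $E[s(M)]\to f^Q$ and*

$$\operatorname{Cov}s(M)\to G+\frac{\sigma_4^2(\operatorname{tr}G+\|f^Q\|^2)+\sigma_3^2(\|f^P\|^2+P\sigma_i^2)}{1-\sigma_4^2\operatorname{tr}H}\,H. \tag{6}$$

Independent detector noise simply adds its own covariance. Formula (6) collects equations (16)–(20) of [1], and is proved in Appendix B.2.

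## 5. Conclusion

Division-free APNN training is additive in the matrix $(I-W)^{-1}$. This fact proves the eigenvalue theorem of Oh, Marks and Sarr directly. It also improves the guaranteed error from order $\beta^{-J/2}$ to the optimal order $\beta^{-J}$, so that asymptotically half as many training steps certify a given accuracy.

## Appendices

### A. Proofs for the training procedure

#### A.1. Proof of Theorem 1

Let $S=I-W$. For a step with library vector $f$ and gain $c$, put $y=cf^{\mathrm T}Sf$. The step replaces $S$ by

$$S_+=S-cSff^{\mathrm T}S,\qquad\text{so that}\qquad S_+f=(1-y)Sf. \tag{7}$$

Suppose first that $\beta<4$ and all $\|f_n\|<B$. We claim that before every step, $S$ is invertible, $S^{-1}\succeq I$ and $0\le y<1$. This holds at the start, where $S=I$. If it holds at some step, then

$$S_+^{-1}=S^{-1}+\frac{c}{1-y}ff^{\mathrm T}\ \succeq\ S^{-1}+cff^{\mathrm T}, \tag{8}$$

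because, by (7), $S_+$ times the middle expression is $I-cSff^{\mathrm T}+cSff^{\mathrm T}=I$. Hence $S_+^{-1}\succeq I$, and $0\preceq S_+\preceq I$. If the next step uses the same vector, its value of $y$ is $\beta y(1-y)\in[0,\beta/4]$. If it begins a new vector $f_n$, the value lies in $[0,\|f_n\|^2/B^2]$. This proves the claim.

Summing (8) over all steps gives $S^{-1}\succeq I+\kappa FF^{\mathrm T}$ for the final matrix $S=I-T_w$. Multiplying on both sides by $S$, we obtain

$$S\ \succeq\ S\,(I+\kappa FF^{\mathrm T})\,S. \tag{9}$$

Both sides are polynomials in $\beta$ and $B^{-2}$. By continuity, (9) therefore holds for all $\beta\in(1,4]$ and $B\ge\max\|f_n\|$.

The range of $W$ stays in $V$, since by induction each $\epsilon=f_n-Wf_n$ lies in $V$. Thus a unit eigenvector $v$ of $T_w$ with eigenvalue $\lambda\ne0$ lies in $V$. Evaluating (9) at $v$ and using (1) gives

$$1-\lambda\ \ge\ (1-\lambda)^2(1+\kappa\lambda_F), \tag{10}$$

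that is, $0\le1-\lambda\le1/(1+\kappa\lambda_F)$.

By (2), $1+\kappa\lambda_F\ge2\sqrt{\kappa\lambda_F}\ge\sqrt N/\xi$, which completes (3). The right side $x$ of (4) satisfies $x=\xi+x^2\ge\xi$, so (4) follows. □

#### A.2. Proof of Corollary 1

Since $T_w$ is symmetric with range in $V$, it vanishes on $V^\perp$, and $V$ has an orthonormal basis of its eigenvectors. The derivation of (10) used only $v\in V$. Every eigenvalue on $V$ therefore satisfies $0\le1-\lambda\le1/(1+\kappa\lambda_F)<1$. As $T$ is the identity on $V$ and zero on $V^\perp$, the first sentence of the corollary follows.

From (9), $\kappa(SF)(SF)^{\mathrm T}\preceq S-S^2\preceq I/4$. By (2), $\|SF\|\le B\beta^{-J/2}$. Finally, $f-T_wf=SFa$. □

#### A.3. Sharpness

Take $N=1$ and $\|f_1\|^2=(1-1/\beta)B^2$. Then $y=1-1/\beta$ at every step, since this value is fixed by $y\mapsto\beta y(1-y)$. By (7), $f_1$ is an eigenvector of $T_w$ with $1-\lambda=\beta^{-J}$, while

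$$\frac1{1+\kappa\lambda_F}=\frac{\beta}{\beta^J+\beta-1}<\beta\cdot\beta^{-J}.\qquad\square$$

### B. Proofs for recall

#### B.1. Proof of Proposition 1

(a) Write $T=UU^{\mathrm T}$, where the columns of $U$ are an orthonormal basis of $V$. If $U_Q$ consists of the last $Q$ rows of $U$, then $T_4=U_QU_Q^{\mathrm T}\succeq0$ and

$$\rho=\|U_Q\|^2=\max\{\|u^Q\|^2:\ u\in V,\ \|u\|=1\}.$$

Both monotonicity statements follow. The rank assumption excludes $u^P=0$, so $\rho<1$. Since $Tf=f$, the error $e(M)=s(M)-f^Q$ equals $T_4^Me(0)$.

(b) It suffices that $\|e(M-1)\|<1$. Under the first hypothesis, this follows from $s(M)-s(M-1)=-(I-T_4)e(M-1)$. Under the second, it follows from $e(M-1)=-T_4^Mf^Q$.

(c) This is the minimal residual iteration [7]. A step multiplies $r$ by $I-\theta(I-T_4)$. For $\theta=2/(2-\lambda_{\max}-\lambda_{\min})$, the norm of this matrix is the stated factor, and the minimizing $\theta$ does at least as well. Hence $e=-(I-T_4)^{-1}r\to0$. □

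#### B.2. Proof of Proposition 2

We use the usual covariance recursion for systems with multiplicative noise; see [8] for the general setting.

Let $m(M)$ be the trajectory with the same initial state and the same $n_i,n_f$, but with $N_3=0$ and $N_4=0$. From $T^2=T$ we have $T_3T_3^{\mathrm T}=T_4-T_4^2$, so $T_3n_i+n_f$ has covariance $D$, which commutes with $T_4$. Summing geometric series gives $E[m(M)]\to f^Q$ and $\operatorname{Cov}m(M)\to G$.

The difference $z=s-m$ starts at zero and obeys

$$z(M+1)=T_4z(M)+N_4s(M)+N_3(f^P+n_i).$$

Conditionally on all the additive noise, $z(M)$ has mean zero. It is therefore uncorrelated with $m(M)$. The three terms on the right are also uncorrelated, because $N_3,N_4$ are fresh, independent and centered. Thus $Z(M)=\operatorname{Cov}z(M)$ satisfies

$$Z(M+1)=T_4Z(M)T_4+\big[\sigma_4^2\operatorname{tr}Z(M)+b(M)\big]I,$$

where $b(M)=\sigma_4^2E\|m(M)\|^2+\sigma_3^2(\|f^P\|^2+P\sigma_i^2)$ tends to the numerator $b$ in (6).

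The linear part of this recursion has norm at most $\rho^2+Q\sigma_4^2<1$. Hence $Z(M)$ tends to the unique fixed point of the limiting recursion. Also $\sigma_4^2\operatorname{tr}H\le Q\sigma_4^2/(1-\rho^2)<1$, and substitution shows that the fixed point is $bH/(1-\sigma_4^2\operatorname{tr}H)$. Adding $G$ gives (6). □
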